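# How Proportional Can Linkage Clustering Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical clustering of $n$ agents is in the global $(\alpha,\delta)$-core if, at each level $k$, no $\delta n/k$ or more agents can all improve by a factor greater than $\alpha$ by forming their own cluster. Constant $\alpha$ and $\delta$ are known to be attainable, but not by single, complete or average linkage. We determine how much a better linkage rule can help. We consider deterministic rules that are monotone, meaning that moving two clusters apart never makes their merge more attractive. For the maximum loss and $3\le\delta\le n$, the best factor such a rule can guarantee is $\alpha=\Theta(\sqrt{n/\delta})$. The lower bound holds on tree metrics, even if the merges are reordered afterwards. A size-matched variant of complete linkage attains it. If a deterministic monotone rule may merge up to $q$ clusters at once, then for $8\le\delta\le n$ the best factor is $(n/\delta)^{\Theta(1/\log q)}$ up to constants, under both maximum and average loss. Constant guarantees from such rules therefore require merging polynomially many clusters in one step.

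## 1 Introduction

Hierarchical clusterings are usually built from the bottom up. A linkage function scores each pair of current clusters, the best pair is merged, and the process repeats. When the result lacks a desired property, a natural remedy is to change the linkage function.

One such property is proportional fairness, which asks that no large group of agents would be much better off in a cluster of its own. Anonymous (2026) extended it to hierarchies through the *global core* and the *local core*. Their Theorem 1 shows that a linkage function fails both notions if it always lies between the smallest and the largest distance across the two clusters. Their Theorem 9 shows that a different algorithm, ScoopNOrder, reaches the global $(16,2)$-core for the maximum loss.

These results leave a gap. ScoopNOrder controls cluster sizes, merges many clusters at once, and reorders its merges at the end. A linkage function can also control cluster sizes, and the impossibility result does not cover such functions. We therefore ask *what the best guarantee of a linkage rule is, and how many clusters must be merged at once to make the guarantee constant.*

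**Our contributions.** We study deterministic monotone algorithms. Their scores may depend on cluster sizes, on $n$, on the names of the agents, and on all earlier merges.

In Section 3 we show that no such linkage algorithm guarantees the global $(\alpha,\delta)$-core for the maximum loss when $n\ge65\alpha^2\delta$. At $\delta=2$, where ScoopNOrder achieves $\alpha=16$, each of them thus has $\alpha=\Omega(\sqrt n)$. We also show that a deterministic linkage that sees only the two clusters, monotone or not, gives no approximation of the local core.

In Section 4 we match the global lower bound. One explicit linkage function is in the global $(5\sqrt{n/(\delta-2)},\delta)$-core for the maximum loss, for all $\delta>2$ simultaneously. For the average loss and $5\le\delta\le n$, it is within a factor $O(\sqrt{\log n})$ of the best monotone linkage algorithm that does not reorder its merges.

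In Section 5 we allow merges of up to $q$ clusters. For $\delta\ge8$, the optimal exponent of $n/\delta$ is $\Theta(1/\log q)$.

Results marked ★ are proved in the appendix.

**Related work.** Proportional clustering is due to Chen et al. (2019), and its non-centroid version to Caragiannis et al. (2024). The closest work is Anonymous (2026). For the linkages it covers, its lower bound is stronger than ours: no finite $\alpha$ is possible even for $\delta\approx n/4$. Our upper bound shows that this conclusion does not extend to all monotone linkages. We borrow power-of-two cluster sizes and the word "scoop" from that paper, and the algorithm of Section 5 adapts ScoopNOrder.

Monotonicity is part of the definition of a linkage function in Ackerman & Ben-David (2016). Lower bounds for particular linkages under other objectives appear in Dasgupta & Long (2005), Cohen-Addad et al. (2019) and Arutyunova et al. (2021). Our adversary builds its instance by granting the algorithm its favourite move. This method comes from lower bounds for priority algorithms (Borodin et al., 2003; Davis & Impagliazzo, 2009). Hajiaghayi & Knittel (2021) build balanced hierarchies by repeated matching, for different objectives.

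## 2 Model and Notation

Let $(\mathcal N,d)$ be a pseudometric space of $n$ agents, and let $B(z,r)$ be the closed ball of radius $r$ around $z$. Logarithms are binary unless indicated. A hierarchical clustering is a sequence $\mathcal C^1,\dots,\mathcal C^n$ of partitions of $\mathcal N$ in which $\mathcal C^k$ has $k$ clusters and $\mathcal C^{k+1}$ refines $\mathcal C^k$. Its clusters form a binary tree. We write $\mathcal C^k(x)$ for the cluster of $x$ in $\mathcal C^k$.

For $x\in C$, let
$$\mathrm{loss}^{\max}_x(C)=\max_{y\in C}d(x,y),\qquad \mathrm{loss}^{\mathrm{avg}}_x(C)=\frac1{|C|}\sum_{y\in C}d(x,y).$$
A loss is *distance-bounded* if it always lies between these two.

**Proportional fairness.** We use the notions of Anonymous (2026), with $\alpha,\delta\ge1$ throughout. A coalition $S$ *$\alpha$-blocks* a partition $\mathcal C$ if $\alpha\,\mathrm{loss}_x(S)<\mathrm{loss}_x(\mathcal C(x))$ for all $x\in S$. A hierarchy is in the *global $(\alpha,\delta)$-core* if no $\mathcal C^k$ is $\alpha$-blocked by a coalition of size at least $\delta n/k$. It is in the *local $\alpha$-core* if no split of a cluster $C$ into its two children is $\alpha$-blocked by some $S\subseteq C$ with $|S|\ge|C|/2$.

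**Algorithms.** An agglomerative algorithm maintains a partition into *active* clusters, initially singletons. Its *state* consists of the set $\mathcal N$, the merges so far, and the distances inside each active cluster.

**Definition 1** ($q$-way algorithm). *Let $q\ge2$. A* scoop *is a family of between $2$ and $q$ active clusters. A* $q$-way algorithm *gives each scoop $Q$ a score in a totally ordered set. The score is a deterministic function of the state, of $Q$, and of the metric on $\bigcup Q$. The algorithm repeatedly merges a scoop of least score, breaking ties by an order that depends only on the state. At the end it may inspect the whole metric and output any hierarchical clustering whose tree contains all the clusters it formed.*

*The algorithm is* monotone *if, for a fixed state and scoop, increasing distances between different members of the scoop never decreases the score.*

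A *linkage algorithm* is a 2-way algorithm. It *keeps its order* if it outputs the merges in the order in which it made them. Single, complete and average linkage are monotone. So are centroid and Ward linkage, written in terms of squared distances. Monotonicity is preserved by positive weights and additive penalties that depend only on cluster sizes.

## 3 Limitations of Linkage Algorithms

**Theorem 1.** *Fix a monotone linkage algorithm.*

1. *If $n\ge65\alpha^2\delta$, there is a tree metric on $n$ agents on which its output is not in the global $(\alpha,\delta)$-core for the maximum loss.*
2. *If it keeps its order and $n\ge6400\,\alpha^2\delta\log n$ with $n\ge2$, the same holds for every distance-bounded loss.*

The instance is built while the algorithm runs. We describe the construction for any $q$, since Section 5 uses it again.

Each active cluster has a *frame*. This is a tree with positive edge lengths whose vertices are the cluster's agents and some auxiliary vertices. One or two auxiliary vertices are *ports*. A cluster is *open* if it has two ports and *rooted* if it has one. The frame of a singleton is a path of length 1, with the agent at its midpoint and a port at each end.

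A *gluing* of a scoop is a tree obtained from its members' frames by identifying ports, such that the ports of all rooted members become one vertex. Each scoop has finitely many gluings, and each gluing defines a metric on its agents.

In each step, the adversary computes the score of every scoop under every gluing. It takes a least one, using the algorithm's tie-breaking order between scoops. It merges that scoop and makes the gluing the new frame. It then chooses ports by one of two rules.

- **(R1)** Keep two of the members' ports. This is allowed only if all members are open.
- **(R2)** Keep one port $p$ of a member, which must be the common port of the rooted members if there are any. Optionally, attach a new edge at $p$, called a *spacer*, and move the port to its free end.

The adversary may stop at any time. It then identifies one port from each active frame into a single vertex. Let $T$ be the resulting tree and $d$ its metric on $\mathcal N$.

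**Lemma 1.** *On $(\mathcal N,d)$, a monotone $q$-way algorithm begins with exactly the merges that the adversary made against it.*

*Proof.* Suppose the two runs agree up to some step. The active frames are edge-disjoint subtrees of $T$, so the states agree too. The rules imply two facts:

- A vertex of an active frame that meets an edge outside that frame is a port of it.
- The path between the ports of two active rooted clusters consists of spacers that belong to no active frame.

Take any scoop $Q$, and contract all edges of $T$ outside its members' frames. By the two facts, the result is a gluing of $Q$. Contraction preserves distances inside each member and does not increase the others. By monotonicity, the score of $Q$ under $d$ is at least its score under this gluing, and so at least the adversary's minimum.

The adversary's scoop attains that minimum under $d$, because its gluing is a subtree of $T$. Any other scoop that attains it also tied in the adversary's comparison, and lost. Hence the algorithm makes the same merge. □

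*Proof of Theorem 1.* (1) Let $m=\lfloor\alpha\rfloor+2$. Call a cluster *short* if it has fewer than $m$ agents, and *long* otherwise. Short clusters will be paths with a port at each end.

Gluing two short clusters gives a path. Keep both of its ends as ports if it is short, and one end if it is long. In a merge that involves a long cluster, keep the glued port. Use no spacers, and continue until one cluster remains.

The final tree consists of paths, which we call *legs*, meeting at the final port. Each leg has at most $2m-2\le4\alpha$ agents, at unit spacing. Every short cluster lies within one leg. Every long cluster contains a whole leg with at least $m$ agents.

Let $S$ consist of the agent nearest to the port on each leg, and let $s=|S|$. Then $s\ge n/(4\alpha)$, and the agents of $S$ are at pairwise distance 1.

Consider level $k=\lceil s/2\rceil$ of the output, however the merges are ordered. A short cluster contains at most one agent of $S$. Hence at least $\lfloor s/2\rfloor$ agents of $S$ lie in long clusters. Each of them has maximum loss at least $m-1>\alpha$, and together they would have loss at most 1. This coalition is large enough to block, since
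$$k\lfloor s/2\rfloor\ \ge\ \frac{s^2-1}{4}\ \ge\ \frac{65}{64}\,\delta n-\frac14\ \ge\ \delta n .$$

(2) Let $m$ be the power of two with $10\alpha<m\le20\alpha$. Always keep both ends as ports, so that all frames are paths. Stop as soon as at least $n/2$ agents lie in clusters of size at least $m$.

More than $n/2-2m\ge n/4$ agents are then still in smaller clusters. The number $k$ of active clusters is therefore at least $n/(4m)$. These clusters form $\mathcal C^k$, because the algorithm keeps its order.

For some power of two $g\ge m$, the clusters with size in $[g,2g)$ hold at least $n/(2\log n)$ agents. From each of these clusters, put into $S$ the $g/m$ agents nearest to the common vertex of $T$. Then $\operatorname{diam}(S)\le2g/m$ and
$$|S|\ \ge\ \frac{n}{4m\log n}\ \ge\ 4\delta m\ \ge\ \frac{\delta n}{k}.$$
On a path of $c\ge3$ agents at unit spacing, every agent has average loss at least $\lfloor c^2/4\rfloor/c\ge c/5$. So each member of $S$ has loss at least $g/5>\alpha\cdot2g/m$, and $S$ blocks. □

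**Remark 1.** The square root of a tree metric is Euclidean: give the edges orthogonal vectors whose squared norms are the edge lengths. Running a monotone algorithm on $\sqrt d$ is again a monotone algorithm on $d$. Part (1) therefore holds for Euclidean instances, in unrestricted dimension, when $n\ge65\alpha^4\delta$.

For the local core we can drop monotonicity, provided that the linkage sees only the two clusters. In particular, it does not know $n$.

**Theorem 2 (★).** *Consider a linkage algorithm whose score for $\{A,B\}$ depends only on $A$, $B$ and $d|_{A\cup B}$, with ties broken by a fixed order on pairs. For every $\alpha$ and every distance-bounded loss, there is an instance with four or six agents on a line on which its output is not in the local $\alpha$-core.*

## 4 An Optimal Linkage for the Global Core

We modify complete linkage by also charging for the diameters of the two parts:
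$$\varphi(A,B)=\max\Big\{\frac{\operatorname{diam}(A\cup B)}{2},\ \frac{\operatorname{diam}(A)}{\sqrt2},\ \frac{\operatorname{diam}(B)}{\sqrt2}\Big\}.$$
For $2^j<|A|+|B|\le2^{j+1}$, let $\kappa(A,B)=2j$ if $|A|=|B|=2^j$, and $\kappa(A,B)=2j+1$ otherwise. The algorithm PairedLinkage uses the linkage function
$$f(A,B)=\kappa(A,B)+\frac{\varphi(A,B)}{1+\varphi(A,B)}$$
and keeps its order. It is monotone and depends on neither $n$ nor $\delta$.

**Theorem 3.** *For any tie-breaking, the output of* PairedLinkage *is*

1. *in the global $\big(5\sqrt{n/(\delta-2)},\,\delta\big)$-core for the maximum loss, for all $2<\delta\le n$, and*
2. *in the global $\big(15\sqrt{n/(\delta-4)},\,\delta\big)$-core for every distance-bounded loss, for all $4<\delta\le n$.*

We first reduce the core to a statement about balls. A hierarchy *$(\alpha,\delta)$-serves balls* if, for all $k$, $z\in\mathcal N$ and $r>0$, every $S\subseteq B(z,r)$ with $|S|\ge\delta n/k$ contains an agent $x$ with $\mathrm{loss}^{\max}_x(\mathcal C^k(x))\le\alpha r$. By finiteness, this then also holds for $r=0$.

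**Lemma 2.** *Such a hierarchy is in the global $(\alpha,\delta)$-core for the maximum loss, and in the global $(2\alpha,2\delta)$-core for every distance-bounded loss.*

*Proof.* Given a coalition $S$, let $z\in S$ have the least maximum loss $r$ in $S$. Then $S\subseteq B(z,r)$, and the served agent does not improve by a factor greater than $\alpha$.

For the second claim, let $z\in S$ have the least average loss $a$ in $S$. At least half of $S$ lies in $B(z,2a)$. One of these agents has loss at most $2\alpha a$ in $\mathcal C^k$ and at least $a$ in $S$. □

The term $\kappa$ makes the algorithm run in rounds $t=1,2,4,\dots$ Round $t$ starts with a family $\mathcal R_t$ of $\lfloor n/t\rfloor$ clusters of size $t$, and at most one smaller cluster. The members of $\mathcal R_t$ are paired greedily by $\varphi$. If one is left over, it is merged with the smaller cluster, if that exists.

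Fix $r>0$ and $S\subseteq B(z,r)$. Define the *extent* of a cluster as
$$e(A)=\max\Big\{\max_{a\in A}d(a,z),\ \frac{\operatorname{diam}(A)}{\sqrt2}\Big\}.$$

**Lemma 3.** *Let $A,B$ be disjoint clusters.*

1. *$\varphi(A,B)\le\max\{e(A),e(B)\}$.*
2. *If $A$ meets $S$, then $e(A\cup B)\le2\varphi(A,B)+r$.*
3. *If both meet $S$, then $e(A\cup B)\le\sqrt2\,\varphi(A,B)+r$.*

*Proof.* For (1), the diameter of $A\cup B$ is at most twice the largest distance from $z$ to one of its agents.

For (2) and (3), note that $\operatorname{diam}(A\cup B)/\sqrt2\le\sqrt2\,\varphi(A,B)$. Moreover, a set $X$ that meets $S$ lies within distance $\operatorname{diam}(X)+r$ of $z$. Apply this to $A\cup B$ for (2), and to $A$ and $B$ separately for (3). □

Roughly, a merge can double the extent only by halving the fraction of the cluster that belongs to $S$. We capture this with a potential. Let $c=1+\sqrt2$, so that $1+c=\sqrt2\,c$. Define
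$$w_t(y)=\min\Big\{t,\ \Big(\frac{(1+c)\,r\,t}{y+cr}\Big)^2\Big\},\qquad W_t=\sum_{A\in\mathcal R_t}\min\{|A\cap S|,\ w_t(e(A))\},$$
with $w_t(\infty)=0$. The function $w_t$ is nonincreasing. Since $2y+r+cr\le2(y+cr)$ and $\sqrt2y+r+cr=\sqrt2(y+cr)$, we have
$$w_{2t}(2y+r)\ge w_t(y),\qquad w_{2t}(\sqrt2\,y+r)=2w_t(y).\tag{1}$$

**Lemma 4.** *$W_t\ge|S|-t+1$ for every power of two $t\le n$.*

*Proof.* Each singleton in $S$ has extent at most $r$, and $w_1(r)=1$. Thus $W_1=|S|$, and it suffices to show $W_{2t}\ge W_t-t$.

For $A\in\mathcal R_t$, let $\varphi_A$ be the value of $\varphi$ at which $A$ is paired, or $\infty$ if it is left over. Put
$$W'=\sum_{A\in\mathcal R_t}\min\{|A\cap S|,\ w_t(\varphi_A)\}.$$

Let $A$ and $B$ be paired. If exactly one of them meets $S$, then Lemma 3(2) and (1) give $w_{2t}(e(A\cup B))\ge w_t(\varphi_A)$. If both do, then Lemma 3(3) and (1) give $w_{2t}(e(A\cup B))\ge2w_t(\varphi_A)$. In all cases, $A\cup B$ contributes at least as much to $W_{2t}$ as $A$ and $B$ together contribute to $W'$. A leftover cluster contributes nothing to $W'$. Hence $W_{2t}\ge W'$.

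For any distinct $A,B\in\mathcal R_t$, greedy pairing and Lemma 3(1) give
$$\min\{\varphi_A,\varphi_B\}\le\varphi(A,B)\le\max\{e(A),e(B)\}.$$
So the intervals $[e(A),\varphi_A)$ are pairwise disjoint. Passing from $W_t$ to $W'$ lowers the term of $A$ by at most the decrease of $w_t$ over its interval. As $0\le w_t\le t$, these decreases sum to at most $t$. Hence $W'\ge W_t-t$. □

*Proof of Theorem 3.* Let $S\subseteq B(z,r)$ have size at least $\delta n/k$, where $\delta>2$. Let $t$ be the power of two with $n/k\le t<2n/k$. Then $|S|>\delta t/2$. In particular $t<n$, and Lemma 4 gives $W_t>t(\delta-2)/2$.

Since $|\mathcal R_t|\le n/t$, some $A\in\mathcal R_t$ meets $S$ and has $w_t(e(A))>t^2(\delta-2)/(2n)$. This rearranges to
$$e(A)+cr<(2+2\sqrt2)\,r\sqrt{n/(\delta-2)}.$$

Round $t$ starts with $\lceil n/t\rceil\le k$ clusters, so $\mathcal C^k$ refines that partition. Any $x\in A\cap S$ thus has maximum loss at most $e(A)+r<5r\sqrt{n/(\delta-2)}$ in $\mathcal C^k$. The hierarchy therefore serves balls with these parameters. Lemma 2 gives (1). Applied with $\delta/2$ in place of $\delta$, it gives (2). □

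Theorems 1 and 3 together settle the maximum loss.

**Corollary 4.** *For the maximum loss and $3\le\delta\le n$, the best $\alpha$ for which a monotone linkage algorithm guarantees the global $(\alpha,\delta)$-core lies between $\frac19\sqrt{n/\delta}$ and $9\sqrt{n/\delta}$.*

## 5 Merging Many Clusters at Once

Larger scoops help, but for every fixed $q$ the factor remains polynomial in $n/\delta$.

**Theorem 5 (★).** *Fix a monotone $q$-way algorithm. If $n\ge\delta\,(40\alpha)^{12\log q}$, there is a tree metric on $n$ agents on which its output fails the global $(\alpha,\delta)$-core for every distance-bounded loss.*

The proof again uses Lemma 1. Keeping the ends of a longest path as ports forces small clusters to spread out. Spacers then stop a large cluster from lowering its average loss by absorbing agents near its port.

The exponent is correct up to a constant factor.

**Theorem 6 (★).** *For every power of two $q\ge2$, there is a monotone $q$-way algorithm whose output is in the global $\big(36\,(4n/\delta)^{\log3/\log q},\,\delta\big)$-core, for every distance-bounded loss and all $8\le\delta\le n$.*

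Rounding $q$ down to a power of two changes $\log q$ by at most a factor of 2, so we obtain the following.

**Corollary 7.** *Fix $\delta\ge8$ and a distance-bounded loss. Monotone $q(n)$-way algorithms can guarantee the global $(O(1),\delta)$-core if and only if $q(n)=n^{\Omega(1)}$.*

## 6 Conclusion

Among deterministic monotone algorithms, controlling sizes and reordering merges do not suffice for a constant approximation of the global core. Large scoops, as used by ScoopNOrder, are necessary.

Several questions remain. Our global lower bounds use both determinism and monotonicity, and we do not know whether either can be dropped. The linkage lower bound holds for all $\delta\ge1$, but our upper bound needs $\delta>2$. For $q\ge3$, the constant in the exponent is open.

## A Missing Proofs from Section 3

### A.1 Proof of Theorem 2

Let $b>6\alpha+1$, and place agent $i$ at $b^i$ for $i=1,\dots,6$. Let $X$ be a cluster with largest agent $j$. Every other agent of $X$ has loss at least $(b^j-b^{j-1})/6>\alpha b^{j-1}$ in $X$, and at most $b^{j-1}$ in $X\setminus\{j\}$. So $X\setminus\{j\}$ blocks whenever it is large enough.

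Consequently, a root split in the local $\alpha$-core has sizes $(3,3)$ on all six agents, and sizes $(2,2)$ on any four of them.

Suppose the algorithm succeeds on the six agents. Let $X$ be the child of the root that is completed first. At that moment, some agent $y$ of the other triple is still a singleton.

Now run the algorithm on $X\cup\{y\}$. At each of its first two steps, the available pairs are a subset of those available when the corresponding merge inside $X$ was made on six agents. Their scores and tie-breaking order are unchanged. The algorithm therefore forms $X$ again, and its root split has sizes $(3,1)$. □

## B Missing Proofs from Section 5

### B.1 Proof of Theorem 5

Set
$$\beta=\log q,\quad \mu=\lceil12\alpha\rceil+7,\quad g=2q(2\mu)^{\beta+1},\quad h=\mu qg,\quad H=2qh.$$
Then $\beta\ge1$ and $\mu\le20\alpha$. The assumption on $n$ gives
$$6\delta H^2h=24\,\delta\,q^8(2\mu)^{3\beta+6}\le\delta(40\alpha)^{3\beta}(40\alpha)^{9\beta}\le n.\tag{2}$$

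The *spine* of an open cluster is the path between its ports. When a merge creates a cluster $C$, the adversary acts as follows.

- If $|C|<h$, all members are open and their spines form a tree. Keep the ends of a longest path in this tree as ports.
- If $|C|\ge h$, apply (R2), and call the chosen port $p_C$. If some member is open, attach a spacer of length $\ell=h/|C|\le1$.

It continues until one cluster remains. By Lemma 1, the algorithm makes the same merges on the resulting tree metric.

**Claim 1.** *In an open cluster of size at least $g$, the mean distance of the agents from either port is at least $\mu$.*

*Proof.* We show by induction that every open cluster has the following properties, where $\lambda$ is the length of its spine.

(a) Its ports are leaves, $\lambda$ is an integer, and the agents on the spine sit one at each half-integer position.

(b) It has at most $\lambda^\beta$ agents.

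(c) All other agents lie in branches that leave the spine at integer positions $0<i<\lambda$. The branches at $i$ hold at most $q\min\{i,\lambda-i\}^\beta$ agents.

These properties hold for singletons, and (a) is preserved because a longest path ends in leaves.

Let $\lambda_1\ge\lambda_2$ be the two largest spine lengths in a scoop. Any two spines lie on a common path, so $\lambda\ge\lambda_1+\lambda_2$. By convexity and $2^\beta=q$, the new size is at most $\lambda_1^\beta+(q-1)\lambda_2^\beta\le(\lambda_1+\lambda_2)^\beta$. This gives (b).

For (c), the old branches of members on the new spine get no closer to its ends. New branches leave at former ports, where those members had none. A member in a new branch at $i$ has spine length at most $\min\{i,\lambda-i\}$, since the new spine is a longest path. There are at most $q$ such members, so (b) gives (c).

By (a) and (c), for an integer $R\ge1$, at most $R+q(R-1)R^\beta\le qR^{\beta+1}$ agents lie within distance $R$ of a port. For $R=2\mu$ this bound is $g/2$. So at least half of the cluster is farther than $2\mu$ from the port. □

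**Claim 2.** *In a rooted cluster $C$,*

1. *the mean distance of the agents from the port is at least $\mu$, and*
2. *for each $u\in[0,1]$, at least $u|C|/H$ agents lie within distance $2+u$ of the port.*

*Proof.* We use induction. If all members of the scoop are rooted, they share the port of $C$ and both statements follow by summing. So assume that some member is open.

All paths from $p_C$ into a given member enter it through the same port. By Claim 1 and induction, each member of size at least $g$ has mean distance at least $\mu$ from $p_C$. The smaller members hold at most $qg$ agents in total. The distances from $p_C$ thus sum to at least $\mu|C|-h$. The spacer adds $\ell|C|=h$, which proves (1).

For (2), let $M$ be the total size of the rooted members. They supply at least $(u-\ell)M/H$ agents within distance $2+u$ of the new port. This follows by induction if $u\ge\ell$, and is trivial otherwise.

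Some open member has $p_C$ as a port, because the gluing is connected and rooted members touch the others only at $p_C$. That member supplies one more agent, at distance $\frac12+\ell\le2$. This is enough, since
$$u|C|-(u-\ell)M=u(|C|-M)+\ell M\le qh+h\le H.\qquad\square$$

By (2), the final cluster $\mathcal N$ is rooted. Let $S$ be the set of agents within distance 3 of its port. Then $|S|\ge n/H$ by Claim 2, and $\operatorname{diam}(S)\le6$.

Let $X$ be any cluster of the output tree with $|X|\ge h$, and let $C$ be the smallest cluster formed by the algorithm that contains $X$. Then $C$ is rooted, and $X$ is a union of members of the scoop that formed $C$. Members of size less than $g$ account for at most $qg\le|X|/2$ agents. So the mean distance from $p_C$ to $X$ is at least $\mu/2$.

If $x\in X\cap S$, the path from $x$ to the final port passes through $p_C$, so $x$ is within distance 3 of $p_C$. Hence
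$$\mathrm{loss}^{\mathrm{avg}}_x(X)\ge\mu/2-3>6\alpha.$$

Take $k=\lceil2\delta H\rceil\le3\delta H$. By (2), we have $k\le n$, and the clusters of $\mathcal C^k$ of size less than $h$ hold at most $kh\le n/(2H)$ agents. Thus at least $n/(2H)\ge\delta n/k$ agents of $S$ have loss greater than $6\alpha$. Together they would have loss at most 6, so they $\alpha$-block $\mathcal C^k$. □

### B.2 Proof of Theorem 6

**The algorithm.** The size and diameter of a scoop are those of its union. Call a scoop *regular* if its size is a power of two. A regular scoop has score $(D,-\text{size})$, ordered lexicographically. Here $D$ is its diameter rounded up to an element of $\{0\}\cup\{3^i:i\in\mathbb Z\}$. All other scoops come after the regular ones, in order of increasing size. This score is monotone.

While regular scoops exist, all cluster sizes are powers of two. When none is left, the sizes are distinct. From then on the two smallest clusters are merged repeatedly, and no regular scoop reappears.

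The output is formed as in ScoopNOrder. Each regular scoop is resolved into binary merges of equal-size clusters, which is possible because its smallest size always occurs at least twice. All binary merges are then ordered by the size of the cluster they create.

Let $t$ be a power of two. After all merges of size at most $t$, every cluster has size exactly $t$, except for at most one smaller cluster. If $t\ge n/k$, this partition has at most $k$ clusters, so $\mathcal C^k$ refines it. Hence $\mathcal C^k(x)\subseteq C$ whenever $x\in C$ and $C$ is a tree cluster of size at least $t$. This is the argument of Lemma 4 in Anonymous (2026).

**Analysis.** Let $\delta\ge4$, $r>0$, and let $S\subseteq B(z,r)$ have size at least $\delta n/k$. Let $t$ be the power of two with $n/k\le t<2n/k$. Then $|S|>2t$ and $t<2n/\delta$. If $t=1$, all losses in $\mathcal C^k$ are zero, so assume $t>1$.

Put $L=\lceil\log_qt\rceil$ and $t_i=t/q^{L-i}$. Then $t_0\le1$, and $t_1,\dots,t_L$ are powers of two greater than 1. Let $R_0$ be the power of three with $2r\le R_0<6r$, and let $R_i=3^iR_0$.

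Let $\tau_i$ be the first time at which no regular scoop has diameter at most $R_i$. All clusters formed by then have diameter at most $R_i$. Between $\tau_{i-1}$ and $\tau_i$, no regular scoop has diameter at most $R_{i-1}$, since by induction every cluster created in that period exceeds this diameter.

We claim that at time $\tau_i$, at most $t_1+\dots+t_i$ agents of $S$ lie in clusters of size less than $t_i$. This is clear for $i=0$.

For $i\ge1$, let $F$ be the family of clusters that are active at $\tau_{i-1}$, meet $S$, and have size in $[t_{i-1},t_i)$. Their union has diameter at most $2R_{i-1}+2r\le R_i$.

Suppose the members of $F$ that are still active have total size at least $t_i$. Taking them in decreasing order of size yields a subfamily of total size exactly $t_i$, because their sizes are smaller powers of two. This subfamily has between 2 and $q$ members, so it is a regular scoop. Hence $\tau_i$ has not been reached, and the next merge has size at least $t_i$.

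By time $\tau_i$, all but fewer than $t_i$ agents of $\bigcup F$ have therefore entered clusters of size at least $t_i$. This proves the claim.

Since $t_1+\dots+t_L<2t<|S|$, some $x\in S$ lies in a cluster of size at least $t$ and diameter at most
$$R_L<18\,r\,t^{\log3/\log q}.$$
This cluster contains $\mathcal C^k(x)$. So the hierarchy $\big(18(2n/\delta)^{\log3/\log q},\delta\big)$-serves balls for all $\delta\ge4$. Applying Lemma 2 with $\delta/2$ in place of $\delta$ proves the theorem. □
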